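# MAXIMUM A-POSTERIORI ESTIMATION OF ELLIPTIC GAUSSIAN FIELDS IN SMALL NOISE: A CONSISTENCY THRESHOLD FOR NON-MONOTONE SENSORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Gaussian field solves an elliptic Dirichlet problem of order $2k>d/2$, driven by white noise, in a bounded domain of $\mathbf R^d$. It is observed through a non-monotone sensor in white noise of vanishing intensity. For smooth sensors of linear growth that satisfy certain nondegeneracy conditions, we show that the conditional mean converges to the field, whereas the MAP estimator does so if and only if $d\le 4k-5$. When $4k-4\le d\le 4k-2$ and $(k,d)\ne(2,4)$, the MAP estimator approaches the minimizers of an explicit functional, which favors the steep branches of the sensor. An explicit local correction to the Onsager-Machlup functional restores consistency for all $d<4k$.

AMS Subject Classification: Primary 60G60, 62M40. Secondary 60H15, 62G20, 49J45.

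KEYWORDS: MAP Estimation, Onsager-Machlup, Random Fields, Consistency, Gamma-Convergence.

## 1. INTRODUCTION

We ask whether the maximum a-posteriori (MAP) estimator of an elliptic Gaussian field, introduced by Dembo and Zeitouni [6], recovers the field as the observation noise tends to zero. For non-monotone sensors the answer depends on the dimension, and it is negative for the field that motivated [6].

Informally, the model is

$$Pu=n\ \text{ in } D,\qquad \dot y=h(u)+\sigma\tilde n .\tag{1.1}$$

Here $P$ is elliptic of order $m=2k>d/2$ with Dirichlet conditions, and $n,\tilde n$ are independent white noises. The MAP estimator $\hat\phi_\sigma$ maximizes the logarithm of the conditional Onsager-Machlup functional, computed in [6, Corollary 4.1]:

$$J_\sigma(\phi)=\frac1{\sigma^2}\Big(\int_D h(\phi)\,dy-\frac12\int_D h(\phi)^2\Big)-\frac12\int_D(P\phi)^2 .\tag{1.2}$$

We call an estimator *consistent* if its $L^2(D)$ distance from $u$ tends to zero in probability as $\sigma\to0$. The field is drawn from (1.1), so the prior is correctly specified.

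Our sensors are smooth, with bounded derivatives and linear growth. They have finitely many critical points, which are nonzero, nondegenerate and have distinct critical values. We also require that $(h(s),|h'(s)|)$ determine $s$ for almost every $s$. Under these conditions the conditional mean is consistent. Our main result is that, if $h$ has a critical point,

$$\hat\phi_\sigma\ \text{is consistent}\iff d\le 4k-5 .\tag{1.3}$$

As an example, take the prototype field of [6],

$$\text{(P)}\qquad \Delta u-\mu^2u=n\ \text{ in } D=(0,1)^2,\qquad u|_{\partial D}=0 .$$

In this case $\hat\phi_\sigma$ approaches the minimizers of

$$\int_D\frac{h'(u)^2-h'(\phi)^2}{|h'(\phi)|}$$

among the continuous $\phi$ with $h(\phi)=h(u)$ and $\phi|_{\partial D}=0$. For the sensor $h(s)=\sqrt{1+s^2}-1-s/2$ this gives

$$\hat\phi_\sigma\longrightarrow\min\Big\{u,\ \tfrac13\big(4\sqrt{1+u^2}-5u\big)\Big\}.\tag{1.4}$$

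Every peak of $u$ above the level $1/\sqrt3$ is thus estimated as a valley. On the other hand, the maximizer of $J_\sigma(\phi)-\frac1{8\sigma}\int_D|h'(\phi)|$ is consistent.

The threshold comes from a competition between two effects. On a steeper branch of $h$, smaller oscillations of $\phi$ explain the same data. This increases $J_\sigma$ by an amount of order $\sigma^{-d/m}$ per unit volume. To change branch, $\phi$ must bend where $u$ crosses a critical point. For differentiable $u$ this costs $\sigma^{-(2m-3)/(m+1)}$ per unit area.

Earlier consistency results for nonlinear MAP estimation control the fitted data. This is done in [5], [11] for finitely many observations, and in [13] for white noise. In [13] the rates are transferred to the unknown by stability estimates, which fail here because $\phi\mapsto h(\phi)$ is not injective.

The closest negative result we know is that of Dunlop, Helin and Stuart [8]. They show that, in linear hierarchical models, noncentred MAP estimates of hyperparameters are inconsistent because a log-determinant is missing. The same mechanism acts here, although (1.1) has no hyperparameter: the local slope of the sensor plays that role. The idea of detecting the branch from the quadratic variation of the data is due, for diffusions, to Fleming and Pardoux [9]. Our proofs follow the usual scheme of Gamma-convergence, as in [12]. To our knowledge, the threshold (1.3), the limit functional and the consistency of the corrected estimator are new.

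We treat only Dirichlet problems. The borderline cases $d=4k-1$ and $(k,d)=(2,4)$ are included in (1.3), but in those cases we do not identify the limit of $\hat\phi_\sigma$ for a general sensor.

Section 2 defines the model. Section 3 rescales $J_\sigma$ and collects the probabilistic estimates. Section 4 computes the limit functional, and section 5 applies it to the estimators.

## 2. Model Definition

Let $D\subset\mathbf R^d$ be a bounded domain with smooth boundary. Let $P$ be strongly elliptic of order $m=2k>d/2$, with real coefficients in $C^\infty(\bar D)$ and principal symbol $P_m(x,\omega)$. We assume that its Dirichlet problem is uniquely solvable, as it is under the hypotheses of [6, Theorem 2.1]. Then $P$ and $P^*$ are isomorphisms from

$$V=W^{m,2}(D)\cap W_0^{k,2}(D)$$

onto $L^2(D)$ [2]. We also allow the model (P).

We write $\|\cdot\|_s$ for the $L^s(D)$ norm, $\|\cdot\|_{m,2}$ for the Sobolev norm and $(\cdot,\cdot)$ for the $L^2$ product. Sobolev and Gagliardo-Nirenberg inequalities [1], [14] are used freely. For $\sigma\le1/2$ put

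$$H=m-\frac d2\ \ge\frac12,\qquad \theta=\frac dm<2,\qquad \ell=\sigma^{1/m}.$$

The critical dimension is

$$d_*=\frac{m(2m-3)}{m+1}=4k-5+\frac5{2k+1}.$$

For positive integers $k,d$, we have $d<d_*$ exactly when $d\le4k-5$, and $d=d_*$ exactly when $(k,d)=(2,4)$.

Choose orthonormal bases $e_j,f_j$ of $L^2(D)$ and numbers $\lambda_j>0$ with $Pe_j=\lambda_jf_j$ and $P^*f_j=\lambda_je_j$. We need two facts:

$$\sum_{\lambda_j\le\Lambda^m}|\nabla^ie_j(x)|^2\le C_i\Lambda^{d+2i}\qquad(x\in\bar D,\ \Lambda\ge1,\ i\ge0),\tag{2.1}$$

$$\lim_{\Lambda\to\infty}\Lambda^{-d}\sum_{\lambda_j\le\Lambda^m}e_j(x)^2=(2\pi)^{-d}\,|\{\omega:|P_m(x,\omega)|\le1\}|\qquad(x\in D).\tag{2.2}$$

For (2.1), elliptic regularity gives $\|f\|_{s,2}\le C_s\Lambda^s\|f\|_2$ for all $s$ on the span of these $e_j$. Hence $\|\nabla^if\|_\infty\le C\Lambda^{i+d/2}\|f\|_2$ on that span, which is equivalent to (2.1). Formula (2.2) is the local Weyl law [10] for $P^*P$. Both facts also hold for the $f_j$. In (P) the eigenfunctions are products of sines and both are elementary.

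For a function $\varphi$ of $t\ge0$ we write

$$\langle\varphi\rangle(x)=(2\pi)^{-d}\int_{\mathbf R^d}\varphi\big(P_m(x,\omega)^2\big)\,d\omega,\qquad \kappa=\Big\langle\frac1{1+t}\Big\rangle .$$

The function $\kappa$ is positive and continuous on $\bar D$, and equals $1/8$ in (P). By scaling, $\langle(t+a^2)^{-1}\rangle=\kappa|a|^{\theta-2}$.

The following assumptions on the sensor are in force throughout.

**(A1)** $h\in C^\infty(\mathbf R)$, each derivative of $h$ is bounded, and $|s|\le C(1+|h(s)|)$.

**(A2)** The set $\mathcal C=\{h'=0\}$ is finite and does not contain $0$. On $\mathcal C$, $h''\ne0$ and $h$ is injective.

**(A3)** For almost every $s$, there is no $s'\ne s$ with $h(s')=h(s)$ and $|h'(s')|=|h'(s)|$.

Subtracting a constant from $h$ and $\dot y$, we take $h(0)=0$. Each $c\in\mathcal C$ lies in a small open interval $T_c$ with a smooth decreasing involution $\tau_c$ such that $h\circ\tau_c=h$. For $s\in T_c$, the only points of $T_c$ with image $h(s)$ are $s$ and $\tau_c(s)$. Also, every interval $T\subset[-M,M]$ satisfies

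$$|T|\le C_M(\operatorname{osc}_Th)^{1/2}.\tag{2.3}$$

Let $\xi_j=n(f_j)$, $\tilde\xi_j=\tilde n(e_j)$ and $t_j=\sigma^2\lambda_j^2$. The field and its smoothing at scale $\ell$ are

$$u=\sum_j\frac{\xi_j}{\lambda_j}e_j,\qquad u_\ell=\sum_j\frac{\xi_j}{\lambda_j(1+t_j)}e_j\in V .$$

The Cameron-Martin space of $u$ is $V$. Since $\sum\lambda_j^{-2}<\infty$, the noise $\tilde n(f)=\sum\tilde\xi_j(f,e_j)$ is a.s. a continuous functional on $V$. The map $\phi\mapsto h(\phi)$ is continuous on $V$ and preserves bounded sets. So (1.2) is defined pathwise on $V$, and so is the corrected functional

$$J^c_\sigma(\phi)=J_\sigma(\phi)-\frac{\sigma^{-\theta}}{\theta}\int_D\kappa\,|h'(\phi)|^\theta .\tag{2.4}$$

We work on a complete probability space. Let $\hat\phi_\sigma$ and $\hat\phi^c_\sigma$ be any measurable choices of maximizers of $J_\sigma$ and $J_\sigma^c$ over $V$. Their existence is checked in section 3. The symbols $O_P$ and $o_P$ denote boundedness and convergence to zero in probability.

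**Lemma 2.1.** A.s. $u\in C(\bar D)$ and $u|_{\partial D}=0$. For $\varepsilon>0$ and $1\le i\le m$,

$$\|u-u_\ell\|_\infty=O_P(\ell^{H-\varepsilon}),\qquad\|\nabla^iu_\ell\|_\infty=O_P(\ell^{-(i-H)_+-\varepsilon}).$$

If $H>1$, then $u\in C^1(\bar D)$ a.s. and $\|\nabla(u-u_\ell)\|_\infty=o_P(1)$.

**Proof.** Let $U=\sum c_j\lambda_j^{-1}\xi_je_j$, summed over $\Lambda^m/2<\lambda_j\le\Lambda^m$, with $|c_j|\le1$. By (2.1), $E|\nabla^iU(x)|^2\le C\Lambda^{2(i-H)}$. The inequality

$$\|f\|_\infty\le C_s\Lambda^{d/s}(\|f\|_s+\Lambda^{-1}\|\nabla f\|_s),$$

with $s$ large, then gives $E\|\nabla^iU\|_\infty\le C\Lambda^{i-H+\varepsilon}$. Now sum over dyadic blocks. The multipliers are at most $C\min(1,(\ell\Lambda)^{-2m})$ for $u_\ell$, and at most $\min(1,(\ell\Lambda)^{2m})$ for $u-u_\ell$. ∎

**Lemma 2.2.** Fix a null set $\mathcal N\subset\mathbf R$, a number $s$, and $c\ne0$.

(a) A.s. $|\{u\in\mathcal N\}|=0$.

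(b) $|\{|u-c|\le\delta\}|=O_P(\delta)$ as $\delta\to0$.

(c) A.s. $u$ has no local extremum in $D$ with value $s$.

(d) If $H>1$, then a.s. almost every line parallel to the first axis contains no point with $u=c$ and $\partial_1u=0$.

**Proof.** For $x\in D$, $u(x)$ is a nondegenerate centered Gaussian variable. Its density is at most $C/|c|$ outside $[-|c|/2,|c|/2]$. Fubini's theorem gives (a) and (b).

For a closed ball $B\subset D$, shift $u$ by multiples of an element of $V$ that equals $1$ on $B$. This shows that the law of $\max_Bu$ is equivalent to all its translates, so it has no atoms. Rational balls and symmetry give (c).

Part (d) follows from Fubini's theorem and Bulinskaya's lemma [3]: a $C^1$ process on a compact interval, with uniformly bounded one-dimensional densities, a.s. has no critical point at a given level. ∎

## 3. The Rescaled Cost Functional

Put $L=\sigma P$ and $\zeta=\ell^{d/2}\tilde n$. For $\phi\in V$ define

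$$p(\phi)=\ell^{d/2}P\phi,\qquad r(\phi)=\ell^{-H}(h(\phi)-h(u)),\qquad q(\phi)=\ell^{-H}(h(\phi)-h(u_\ell)),$$

and $N(\phi)=\|p(\phi)\|_2+\|q(\phi)\|_2$. Note that $q(\phi)\in V$. Up to terms not involving $\phi$, the functionals $-2\ell^dJ_\sigma$ and $-2\ell^dJ_\sigma^c$ are

$$F_\ell(\phi)=\|p\|_2^2+\|r\|_2^2-2\zeta(q),\qquad F^c_\ell(\phi)=F_\ell(\phi)+\frac2\theta\int_D\kappa|h'(\phi)|^\theta .\tag{3.1}$$

We use four auxiliary Gaussian fields. The first two are

$$n_\ell=\ell^{d/2}Pu_\ell=\ell^{d/2}\sum_j\frac{\xi_j}{1+t_j}f_j,\qquad v_\ell=\ell^{-H}(u-u_\ell)=\ell^{d/2}\sum_j\frac{t_j^{1/2}\xi_j}{1+t_j}e_j .$$

The other two depend on parameters $\alpha\ne0$ and $\beta$:

$$g=\ell^{d/2}\sum_j\frac{t_j^{1/2}\tilde\xi_j+\beta\xi_j}{t_j+\alpha^2}f_j,\qquad\rho=\ell^{d/2}\sum_j\frac{\alpha^2\tilde\xi_j-\beta t_j^{1/2}\xi_j}{t_j+\alpha^2}e_j .$$

They come from the linear problem in which data generated with slope $\beta$ are fitted with slope $\alpha$. Its minimizer has $p=\alpha g$ and $r=\rho$.

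Comparing coefficients gives, for $f\in V$,

$$\zeta(f)=(g,Lf)+(\rho,f),\qquad(n_\ell,Lf)=(v_\ell,f),\tag{3.2}$$

$$\eta:=\rho+\beta v_\ell\in V,\qquad L\eta=\alpha^2g-\beta n_\ell .\tag{3.3}$$

For $\chi\in C^\infty(\bar D)$ and $f\in V$, interpolation gives

$$\|L(\chi f)-\chi Lf\|_2\le C_\chi\ell\,(\|f\|_2+\|Lf\|_2).\tag{3.4}$$

**Lemma 3.1.** The $L^4$ norms of $n_\ell,v_\ell,g,\rho$ are $O_P(1)$. After integration against any $\chi\in C(\bar D)$, the following limits hold in probability:

$$n_\ell^2+v_\ell^2\to\kappa,\qquad gn_\ell-\rho v_\ell\to\Big\langle\frac\beta{t+\alpha^2}\Big\rangle,$$

$$g^2\to\Big\langle\frac{t+\beta^2}{(t+\alpha^2)^2}\Big\rangle,\qquad\rho^2\to\Big\langle\frac{\alpha^4+\beta^2t}{(t+\alpha^2)^2}\Big\rangle .$$

**Proof.** Let $X$ be a linear combination of $v_\ell$ and $\rho$. Its coefficients in the basis $e_j$ are independent, with variances $\ell^d\varphi(t_j)$, where $\varphi$ is continuous and $\varphi(t)\le C/(1+t)$.

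By (2.1) and $d<2m$, the sum $EX(x)^2=\ell^d\sum\varphi(t_j)e_j(x)^2$ is bounded uniformly in $x$ and $\ell$. The terms with $t_j$ large contribute uniformly little. This gives the $L^4$ bound, and (2.2) gives $EX(x)^2\to\langle\varphi\rangle(x)$. Moreover,

$$\operatorname{Var}\int\chi X^2\le2\|\chi\|_\infty^2\,\ell^{2d}\sum_j\varphi(t_j)^2\le C\ell^d .$$

The same argument applies to $n_\ell$ and $g$ in the basis $f_j$. Polarization gives the stated limits. ∎

The next lemma is proved in the appendix. By *cubes* we always mean cubes of the grid $\ell\mathbf Z^d$.

**Lemma 3.2.**

(a) $Z_\ell=\sup_{\phi\in V}|\zeta(q(\phi))|/(1+N(\phi))^{3/2}$ has expectation bounded uniformly in $\ell$.

(b) Fix $R$. Consider the pairs $\phi,\phi'\in V$ with $N(\phi),N(\phi')\le R$ that agree outside some union of at most $\ell^{1/2-d}$ cubes. The supremum of $|\zeta(q(\phi)-q(\phi'))|$ over these pairs is $o_P(1)$.

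Since $|q-r|\le C|v_\ell|$, part (a) gives

$$F_\ell(\phi)\ge\tfrac14N(\phi)^2-C\|v_\ell\|_2^2-2Z_\ell(1+N(\phi))^{3/2}.$$

The correction in (3.1) is bounded, so both functionals are coercive. They are weakly lower semicontinuous, because weak convergence in $V$ implies uniform convergence and weak convergence of $h(\phi)$. Minimizers therefore exist, as in [6, Theorem 4.2]. Comparison with $F_\ell(u_\ell)\le\|n_\ell\|_2^2+C\|v_\ell\|_2^2$ yields

$$N(\hat\phi_\sigma)+N(\hat\phi_\sigma^c)=O_P(1).\tag{3.5}$$

The following observation lets us argue pathwise from now on.

**Lemma 3.3.** Let $\sigma_j\to0$, and let $B_j$ be events of probability at least $\varepsilon>0$. Suppose we are given countably many almost sure, $O_P$ and $o_P$ statements. Then there are an outcome and a subsequence along which the outcome lies in every $B_j$ and all the statements hold, with $O,o$ in place of $O_P,o_P$.

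**Proof.** By diagonal extraction, make the $o_P$ statements almost sure. Choose constants so that, for each $j$, the $i$-th $O_P$ bound fails with probability at most $2^{-i-1}\varepsilon$. The event that $B_j$ occurs and all the bounds hold has probability at least $\varepsilon/2$. By Fatou's lemma, infinitely many of these events occur with positive probability. ∎

## 4. The Limit Functional

In this section we fix an outcome and a sequence $\ell\to0$ as in Lemma 3.3. The statements used are (3.5) and Lemmas 2.1, 2.2, 3.1 and 3.2. We take rational $\varepsilon,\alpha,\beta,R$, a countable dense set of $\chi$, and the finitely many levels in $h^{-1}(h(\mathcal C))$. The null set $\mathcal N$ consists of these levels and the exceptional set in (A3). Lemma 2.2(b) is used with width $3\delta$, for the deterministic $\delta=\ell^\gamma$ chosen in Theorem 4.5.

Constants may depend on the outcome. The limits in Lemma 3.1 now hold weakly in $L^2$.

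**Definition 4.1.** A sequence $\phi_\ell\in V$ is *admissible* if $N(\phi_\ell)$ is bounded. Equivalently,

$$\|\phi_\ell\|_{m,2}\le C\ell^{-d/2},\qquad\|h(\phi_\ell)-h(u)\|_2\le C\ell^H .$$

The set of *lifts* is

$$\mathcal L(u)=\{\phi\in C(\bar D):\ h(\phi)=h(u),\ \phi|_{\partial D}=0\}.$$

For measurable $\phi$ with $h(\phi)=h(u)$ a.e., we write $a=h'(\phi)$, $b=h'(u)$ and

$$I(\phi)=\int_D\kappa\,W(a,b),\qquad W(a,b)=(b^2-a^2)|a|^{\theta-2}.\tag{4.1}$$

By Lemma 2.2(a), $a$ and $b$ are nonzero a.e. The integrand is bounded below, $I(u)=0$, and $W$ is strictly decreasing in $|a|$.

We begin with compactness. By (A1),

$$|\phi|\le C\big(1+|h(\phi)-h(u)|\big).\tag{4.2}$$

**Lemma 4.1.** Let $\phi_\ell$ be admissible and $0<\varepsilon\le1$.

(a) For small $\ell$, the set $S_\varepsilon=\{|h(\phi_\ell)-h(u)|>\varepsilon\}$ meets at most $C_\varepsilon\ell^{2H-d}$ cubes.

(b) There is a uniformly bounded admissible sequence $\tilde\phi_\ell$ that equals $\phi_\ell$ outside at most $C\ell^{2H-d}$ cubes and satisfies $\|\tilde\phi_\ell-\phi_\ell\|_2\to0$.

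**Proof.** Every $x\in D$ is the vertex of a cone $\Gamma_x\subset D$ congruent to $\ell\Gamma$, where $\Gamma$ is a fixed cone of diameter at most $1$. Put

$$E(x)=\int_{\Gamma_x}\big(\ell^{2H}|\nabla^m\phi_\ell|^2+\ell^{-d}|h(\phi_\ell)-h(u)|^2\big).$$

If $E(x)\le1$, then by (4.2) the rescaling of $\phi_\ell$ to $\Gamma$ is bounded in $W^{m,2}(\Gamma)$, hence in $C^{1/4}(\Gamma)$. If also $x\in S_\varepsilon$ and $\ell$ is small, uniform continuity of $u$ shows that $|h(\phi_\ell)-h(u)|>\varepsilon/2$ on a fixed fraction of $\Gamma_x$.

Thus $E\ge c_\varepsilon>0$ on $S_\varepsilon$. The integral defining $E$, taken over all of $D$, is at most $C\ell^{2H-d}$. Cones with vertices in distinct cubes have bounded overlap, so (a) follows.

Let $S'$ and $S''$ be the $\ell$- and $2\ell$-neighborhoods of $S_1$ in $D$. Choose a smooth $\chi_\ell$ with values in $[0,1]$, equal to $0$ on $S_1$ and to $1$ on $D\setminus S'$, with $|\nabla^i\chi_\ell|\le C\ell^{-i}$. Then $\tilde\phi_\ell=\chi_\ell\phi_\ell$ is uniformly bounded by (4.2).

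We have $|S''|\le C\ell^{2H}$, so (4.2) gives $\|\phi_\ell\|_{L^2(S'')}\le C\ell^H$. For $i<m$, Sobolev's representation formula gives

$$|\nabla^i\phi_\ell(x)|\le C\ell^{-i-d}\int_{\Gamma_x}|\phi_\ell|+C\int_{\Gamma_x}|x-z|^{m-i-d}|\nabla^m\phi_\ell(z)|\,dz .$$

By Young's inequality, $\ell^i\|\nabla^i\phi_\ell\|_{L^2(S')}\le C\ell^H$. Leibniz's rule now gives $\|\tilde\phi_\ell\|_{m,2}\le C\ell^{-d/2}$. Finally, $\|\tilde\phi_\ell-\phi_\ell\|_2\le C\ell^H$ and $h$ is Lipschitz, so $\tilde\phi_\ell$ is admissible. ∎

**Theorem 4.2.** An admissible sequence is precompact in $L^2$. Every limit point $\phi$ has the following properties.

(a) $h(\phi)=h(u)$ a.e.

(b) If $d\le4k-2$, then $\phi\in\mathcal L(u)$.

(c) If $d\le4k-5$, then $\phi=u$.

**Proof.** Extend $\phi_\ell$ and $u$ by zero, and let $\omega_u$ be the modulus of continuity of $h(u)$. By Lemma 4.1, the set of $x$ for which the segment $[x,x+z]$ meets $S_\varepsilon$ has measure at most $C_\varepsilon\ell^{2H-1}(|z|+\ell)$. For all other $x$, (2.3) gives

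$$|\phi_\ell(x+z)-\phi_\ell(x)|\le C(\varepsilon+\omega_u(|z|))^{1/2}.\tag{4.3}$$

Together with (4.2) and $H\ge1/2$, this yields

$$\limsup_{\ell\to0}\sup_{|z|\le z_0}\|\phi_\ell(\cdot+z)-\phi_\ell\|_{L^2(\mathbf R^d)}^2\le C(\varepsilon+\omega_u(z_0))+C_\varepsilon z_0 .$$

The Fréchet-Kolmogorov criterion gives precompactness, and (a) is clear.

If $d\le4k-2$, then $H>1/2$ and the measure of the exceptional set tends to zero. Hence $|\phi(x+z)-\phi(x)|\le C\omega_u(|z|)^{1/2}$ for each $z$ and a.e. $x$. So $\phi$ has a continuous version on $\mathbf R^d$, which proves (b).

Now let $d\le4k-5$, so that $d<d_*$ and $H>1$. Pass to a subsequence that converges a.e. and has $\sum\ell^{2H-1}<\infty$. The lines parallel to the first axis that meet $S_\varepsilon$ have measure at most $C_\varepsilon\ell^{2H-1}$. By the Borel-Cantelli lemma and (4.3), $\phi_\ell\to\phi$ uniformly on almost every such line.

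By Fatou's lemma, almost every line also has a further subsequence along which

$$\int\big(|\partial_1^m\phi_\ell|^2+\sigma^{-2}|h(\phi_\ell)-h(u)|^2\big)\,dx_1\le C\ell^{-d},\tag{4.4}$$

where we integrate over the part of the line in $D$. Fix a line with these two properties on which Lemma 2.2(d) holds for each $c\in\mathcal C$. It suffices to show that $\phi=u$ on it.

Suppose not, and place the origin of the line at $\inf\{\phi\ne u\}$. Then $\phi(0)=u(0)$, and $h$ is not injective near this value. The value is therefore some $c\in\mathcal C$, so the origin lies in $D$ and $u'(0)\ne0$. On a small interval $[-x_0,x_0]$ we have $\phi=u$ to the left of $0$ and $\phi=\tau_c(u)$ to the right. Thus $\phi-c$ vanishes there only at $0$, and has the same sign on both sides.

Put $\delta=\sigma^{1/(m+1)}$ and $\psi_\ell(s)=(\phi_\ell(\delta s)-c)/\delta$. By (4.4),

$$\int_{|s|\le x_0/\delta}\Big(|\psi_\ell^{(m)}|^2+\delta^{-4}|h(\phi_\ell(\delta s))-h(u(\delta s))|^2\Big)ds\le C\delta^{2m-3}\ell^{-d}=C\ell^{d_*-d}\to0 .\tag{4.5}$$

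Let $s_\ell$ be any points with $\delta s_\ell\to0$. Set $M_\ell=\max(1,|s_\ell|)$ and $\Psi_\ell(s)=\psi_\ell(s_\ell+s)/M_\ell$ for $|s|\le1$. Taylor's formula at $c$ and (4.5) give

$$(1+o(1))\Psi_\ell^2-u'(0)^2\Big(\frac{s_\ell+s}{M_\ell}\Big)^2\to0,\qquad\Psi_\ell^{(m)}\to0\qquad\text{in }L^2[-1,1],$$

where the $o(1)$ is uniform. Hence a subsequence of $\Psi_\ell$ converges uniformly to a polynomial $Q$. A polynomial is determined up to sign by its square, so along a further subsequence

$$Q(s)=\pm u'(0)\lim\frac{s_\ell+s}{M_\ell}.\tag{4.6}$$

First take $s_\ell=0$. Then (4.6) shows that $\psi_\ell(-1)\psi_\ell(1)<0$ along a subsequence. But $\psi_\ell$ has equal signs at $\pm x_0/\delta$, so it has a zero $s_\ell$ with $|s_\ell|\ge1$. Uniform convergence to $\phi$ forces $\delta s_\ell\to0$. For these points $Q(0)=0$, whereas (4.6) gives $|Q(0)|=|u'(0)|\ne0$. This contradiction proves (c). ∎

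We turn to the limit of $F_\ell$. Write $X_\ell\simeq Y_\ell$ if $X_\ell-Y_\ell$ is bounded in $L^2$ and tends to zero in measure. Such a difference tends to zero in $L^{4/3}$. It may therefore be neglected when integrated against a sequence bounded in $L^4$. Taylor's formula and Lemma 2.1 give, independently of $\phi\in V$,

$$\|q(\phi)-r(\phi)-bv_\ell\|_2\le C\|u-u_\ell\|_\infty\|v_\ell\|_2\to0 .\tag{4.7}$$

We also use the chain rule in the following form. For smooth $\Theta$, the difference $P\Theta(f)-\Theta'(f)Pf$ is the sum of $(P1)(\Theta(f)-f\Theta'(f))$ and finitely many terms bounded by

$$C|\Theta^{(i)}(f)|\,|\nabla^{j_1}f|\cdots|\nabla^{j_i}f|,\qquad i\ge2,\quad j_1,\dots,j_i\ge1,\quad j_1+\dots+j_i\le m .\tag{4.8}$$

**Lemma 4.3.** Let $\psi_\ell\in V$ be uniformly bounded, with $\|\psi_\ell\|_{m,2}\le C\ell^{-d/2}$ and $\psi_\ell\to\psi$ in $L^2$. Then

$$\ell^{d/2}Ph(\psi_\ell)\simeq h'(\psi)\,\ell^{d/2}P\psi_\ell .$$

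**Proof.** We have $\|\nabla^jf\|_{2m/j}\le C\|f\|_\infty^{1-j/m}\|f\|_{m,2}^{j/m}$. By Hölder's inequality, the terms (4.8) multiplied by $\ell^{d/2}$ are therefore bounded in $L^2$.

For smooth $f$ and $1\le j<m$, interpolation applied to $\psi_\ell-f$ gives

$$\limsup\ell^{dj/2m}\|\nabla^j\psi_\ell\|_2\le C\|\psi-f\|_2^{1-j/m}.$$

The right side can be made arbitrarily small, so the same terms tend to zero in measure. Finally, $h'(\psi_\ell)\to h'(\psi)$ boundedly in measure. ∎

The next identity eliminates the noise term from $F_\ell$. It will give both the lower and the upper bound. Define

$$w_{\alpha\beta}=\Big\langle\frac{2b\beta}{t+\alpha^2}-\frac{a^2(t+\beta^2)+\alpha^4+\beta^2t}{(t+\alpha^2)^2}\Big\rangle .$$

This function is bounded in $x$ and smooth in $(\alpha,\beta)$ for $\alpha\ne0$. Substitution gives

$$w_{\alpha\beta}\big|_{\alpha=a,\ \beta=b}=\Big\langle\frac{b^2-a^2}{t+a^2}\Big\rangle=\kappa W(a,b).\tag{4.9}$$

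**Lemma 4.4.** Let $\phi_\ell$ be admissible and converge to $\phi$ in $L^2$. Let $\chi_i\in C^\infty(\bar D)$ be a finite partition of unity. Let $g_i,\rho_i,w_i$ correspond to rational pairs $(\alpha_i,\beta_i)$ with $\alpha_i\ne0$. Then, with $p=p(\phi_\ell)$ and $r=r(\phi_\ell)$,

$$F_\ell(\phi_\ell)=\sum_i\int_D\chi_i\big[(p-ag_i)^2+(r-\rho_i)^2+w_i\big]+o(1).\tag{4.10}$$

**Proof.** Take $\tilde\phi_\ell$ from Lemma 4.1(b) and put $\tilde q=q(\tilde\phi_\ell)$. Since $2H\ge1$, Lemma 3.2(b) gives $\zeta(q(\phi_\ell))=\zeta(\tilde q)+o(1)$.

The functions $\phi_\ell$ and $\tilde\phi_\ell$ differ on a set of vanishing measure. By (4.7), and by Lemma 4.3 applied to $\tilde\phi_\ell$ and $u_\ell$,

$$\tilde q\simeq r+bv_\ell,\qquad L\tilde q\simeq ap-bn_\ell .$$

Apply (3.2) to $\chi_i\tilde q$ and use (3.4). This gives

$$\zeta(\tilde q)=\sum_i\int\chi_i\big[g_i(ap-bn_\ell)+\rho_i(r+bv_\ell)\big]+o(1).$$

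Insert this in (3.1) and complete the squares. What remains in the $i$-th bracket is

$$2b(g_in_\ell-\rho_iv_\ell)-a^2g_i^2-\rho_i^2,$$

which converges weakly to $w_i$ by Lemma 3.1. ∎

**Theorem 4.5.**

(a) If $\phi_\ell$ is admissible and $\phi_\ell\to\phi$ in $L^2$, then $\liminf F_\ell(\phi_\ell)\ge I(\phi)$.

(b) Let $d\ge4k-4$, $(k,d)\ne(2,4)$ and $\phi\in\mathcal L(u)$. For every $\varepsilon>0$ there is an admissible sequence $\phi_\ell\to\phi$ in $L^2$ with $\limsup F_\ell(\phi_\ell)\le I(\phi)+\varepsilon$.

(c) Let $(k,d)=(2,4)$ and $\phi\in\mathcal L(u)$. Suppose that $\nu\le|\nabla u|\le2\nu$ on $\partial\{\phi\ne u\}$, for some $\nu\in(0,1]$. Then the conclusion of (b) holds with $I(\phi)+K$ in place of $I(\phi)$, where

$$K=C_0\nu^2\operatorname{Area}(\partial\{\phi\ne u\})$$

and $C_0$ depends only on $h$ and $P$.

**Proof.** For (a), drop the squares in (4.10). The indicators of a Borel partition can be approximated in $L^2$ by a smooth partition of unity. Hence $\liminf F_\ell(\phi_\ell)\ge\int\max_iw_i$. Let the finite family of pairs increase to all rational pairs. Monotone convergence and (4.9) give (a).

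We prove (b) and (c) together, with $K=0$ in case (b).

*Step 1: the local form of a lift.* If $\phi(x)=c\in\mathcal C$, then $u(x)=c$. Indeed, $x\in D$ and $h(u)=h(\phi)$ has a local extremum at $x$. If $u(x)\ne c$, then $h'(u(x))\ne0$ by (A2). So $u$ itself has a local extremum at $x$, contrary to Lemma 2.2(c).

By compactness, for small $\varepsilon_0$ the sets $O_c=\{|\phi-c|<2\varepsilon_0\}$ have disjoint closures in $D$, and $u,\phi\in T_c$ on $\bar O_c$. On $O_c$ we have $\phi=u$ or $\phi=\tau_c(u)$, and the choice is locally constant where $u\ne c$. In particular, $b/a$ is essentially bounded on $D$.

*Step 2: rounding the bends.* In case (b) take $\delta=\ell^\gamma$, where $\gamma\in(2H/5,H)$ is fixed below. In case (c) take $\gamma=4/5$ and $\delta=\nu\ell^\gamma$. By Lemma 2.1, $\|u-u_\ell\|_\infty=o(\delta)$.

Let $\vartheta$ be smooth, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. Set

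$$\tau_{c,\delta}(s)=s+\vartheta\Big(\frac{s-c}\delta\Big)(\tau_c(s)-s).$$

On $O_c$ define $\bar\phi_\ell=u_\ell$ where $\phi=u$, and $\bar\phi_\ell=\tau_{c,\delta}(u_\ell)$ where $\phi\ne u$. The two formulas agree near $\{u=c\}$. Where $\operatorname{dist}(\phi,\mathcal C)>\varepsilon_0$, let $\bar\phi_\ell(x)$ be the preimage of $h(u_\ell(x))$ near $\phi(x)$.

For small $\ell$ these definitions agree on overlaps, and $\bar\phi_\ell=u_\ell$ near $\partial D$. Thus $\bar\phi_\ell\in V$ and $\bar\phi_\ell\to\phi$ uniformly.

Let

$$\Sigma=\bigcup_c\{x\in O_c:\ \phi\ne u,\ |u_\ell-c|\le2\delta\}.$$

In case (b), $|\Sigma|\le C\delta$ by Lemma 2.2(b). In case (c), $\Sigma$ shrinks to the compact $C^1$ hypersurface $\partial\{\phi\ne u\}$. There the coarea formula and Lemma 2.1 give, for small $\ell$,

$$|\Sigma|\le7\delta\nu^{-1}\operatorname{Area}(\partial\{\phi\ne u\}),\qquad|\nabla u_\ell|\le3\nu\ \text{ on }\Sigma .\tag{4.11}$$

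We claim that the errors $R_1=p(\bar\phi_\ell)-(b/a)n_\ell$ and $R_2=q(\bar\phi_\ell)$ satisfy

$$R_1\simeq0,\qquad R_2\simeq0,\qquad\limsup\big(\|R_1\|_2^2+\|R_2\|_2^2\big)\le K .\tag{4.12}$$

First, $|R_2|\le C\ell^{-H}\delta^21_\Sigma$. In case (b) this gives $\|R_2\|_2^2\le C\ell^{5\gamma-2H}\to0$.

For $R_1$, note that locally $\bar\phi_\ell=\Theta(u_\ell)$, with $|\Theta^{(i)}(u_\ell)|\le C(1+\delta^{1-i}1_\Sigma)$. The factor $\Theta'(u_\ell)$ converges to $b/a$ boundedly and a.e. Since $n_\ell$ is bounded in $L^4$, only the terms (4.8) need attention.

The function $j\mapsto(j-H)_+$ is increasing and convex, so $\sum(j_l-H)_+$ is largest for the orders $(m-i+1,1,\dots,1)$. By Lemma 2.1, a term (4.8) therefore has squared $L^2$ norm $O(\ell^{-z_i-\varepsilon})$ for every $\varepsilon>0$, where

$$z_i=\gamma(2i-3)+2(m-i+1-H)_++2(i-1)(1-H)_+ .$$

The term is negligible in $R_1$ if $z_i<d$. The sequence $z_i$ is convex in $i$, and

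$$z_1=d-\gamma,\qquad z_m=\gamma(2m-3)+2m(1-H)_+ .$$

Evaluate $z_m$ at $\gamma=2H/5=(2m-d)/5$. If $H\ge1$, the inequality $z_m<d$ is equivalent to $d>d_*$. If $H=1/2$, then $z_m=(7m-3)/5<2m-1=d$. So in case (b) we can fix $\gamma>2H/5$ with every $z_i<d$. This proves (4.12) in that case.

In case (c), $m=d=4$, $H=2$ and $z_2,z_3<z_4=4$. The term with $i=4$ is bounded off $\Sigma$. Up to errors vanishing in $L^2$, $R_1$ and $R_2$ are thus supported on $\Sigma$. By (4.11), their squared norms there sum to at most

$$C|\Sigma|\big(\ell^4\delta^{-6}\nu^8+\ell^{-4}\delta^4\big)\le C'(\nu^2+\nu^4)\operatorname{Area}(\partial\{\phi\ne u\}).$$

These constants depend only on $h$ and $P$, so (4.12) holds again.

*Step 3: adding the linear filters.* Fix $0<\varepsilon_2<\varepsilon_1/2$. Let $A_0=\{|a|<\varepsilon_1\}$ and $(\alpha_0,\beta_0)=(1,0)$. Split $D\setminus A_0$ into finitely many Borel sets $A_i$, $i\ge1$, with rational pairs such that $|a-\alpha_i|+|b-\beta_i|\le\varepsilon_2$ on $A_i$.

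For a smooth partition of unity $(\chi_i)_{i\ge0}$, and with $\eta_i$ as in (3.3), put

$$\phi_\ell=\bar\phi_\ell+\ell^H\sum_{i\ge1}\chi_i\eta_i/\alpha_i .$$

The $\eta_i$ are bounded in $L^4$. By (3.3), (3.4), (4.7) and Taylor's formula, $p(\phi_\ell)=p'+R_1+o(1)$ and $r(\phi_\ell)=r'+R_2+o(1)$ in $L^2$, where

$$p'=\frac ban_\ell+\sum_{i\ge1}\chi_i\Big(\alpha_ig_i-\frac{\beta_i}{\alpha_i}n_\ell\Big),\qquad r'=-bv_\ell+\sum_{i\ge1}\chi_i\frac a{\alpha_i}(\rho_i+\beta_iv_\ell).$$

Thus $\phi_\ell$ is admissible and converges to $\phi$ in $L^2$. Since $p'$ and $r'$ are bounded in $L^4$, (4.10) and (4.12) give

$$\limsup F_\ell(\phi_\ell)\le K+\limsup\sum_i\int\chi_i\big[(p'-ag_i)^2+(r'-\rho_i)^2+w_i\big].$$

The integrand is a polynomial in the $\chi_i$ with coefficients bounded in $L^2$. Choosing $\chi_i$ close to $1_{A_i}$ in $L^2$, we may therefore replace $\chi_i$ by $1_{A_i}$ at an arbitrarily small cost.

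After this replacement, $A_0$ contributes at most $C|A_0|^{1/2}$, with $C$ independent of $\varepsilon_1$ and $\varepsilon_2$. On $A_i$, $i\ge1$, we have

$$p'-ag_i=\Big(\frac ba-\frac{\beta_i}{\alpha_i}\Big)n_\ell+(\alpha_i-a)g_i,\qquad r'-\rho_i=\Big(\frac a{\alpha_i}-1\Big)\rho_i+\Big(\frac{a\beta_i}{\alpha_i}-b\Big)v_\ell .$$

For fixed $\varepsilon_1$, the four coefficients are $O(\varepsilon_2)$, and so is $w_i-\kappa W(a,b)$ by (4.9). The weak limits of $g_i^2$, $\rho_i^2$ and $n_\ell^2+v_\ell^2$ are bounded uniformly in $i$ and $\varepsilon_2$. These sets therefore contribute $\int_{D\setminus A_0}\kappa W(a,b)+O(\varepsilon_2)$.

Finally, $W(a,b)=((b/a)^2-1)|a|^\theta$ is bounded, and $|A_0|\to0$ as $\varepsilon_1\to0$. Choosing first $\varepsilon_1$ and then $\varepsilon_2$ small completes the proof. ∎

## 5. The Estimators in Small Noise

Recall that $d<4k$ and that (A1)-(A3) are assumed. We first show that the data contain enough information to recover the field.

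**Theorem 5.1.** $E\|u-E(u\,|\,y)\|_2^2\to0$ as $\sigma\to0$.

**Proof.** Let $u^*$ be a copy of $u$, conditionally independent given $h(u)$, so that $h(u^*)=h(u)$. Suppose that $u^*\ne u$ with positive probability. Apply Lemma 3.3 to this event and to the estimates for both fields, marking by $*$ the objects built from $u^*$.

Put $q=\ell^{-H}(h(u_\ell^*)-h(u_\ell))\in V$. Taylor's formula and Lemma 4.3 give

$$q\simeq bv_\ell-b^*v_\ell^*,\qquad Lq\simeq b^*n_\ell^*-bn_\ell .$$

By (3.2) and (3.4), $\int\chi(n_\ell Lq-v_\ell q)\to0$ for smooth $\chi$. The expression in parentheses is bounded in $L^1$, so this extends to continuous $\chi$. The same holds with $n_\ell^*,v_\ell^*$.

Use the test functions $\chi b$ and $\chi b^*$ respectively, and add. The mixed terms cancel, leaving

$$\int\chi\big[(b^*)^2\big((n_\ell^*)^2+(v_\ell^*)^2\big)-b^2(n_\ell^2+v_\ell^2)\big]\to0 .$$

By Lemma 3.1, $|b^*|=|b|$. Then (A3) and Lemma 2.2(a) give $u^*=u$, a contradiction.

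Thus $u$ is a measurable function of $h(u)$. It can be approximated in mean square by bounded continuous functions of finitely many coefficients $(h(u),e_j)$. Replace these coefficients by the observed ones, $(h(u),e_j)+\sigma\tilde\xi_j$. The resulting estimators have arbitrarily small mean square error as $\sigma\to0$, and the conditional mean does at least as well. ∎

**Theorem 5.2.** If $d\le4k-5$, the MAP estimator is consistent. If $d\ge4k-4$ and $h$ has a critical point, there is no sequence $\sigma\to0$ along which it is consistent.

**Proof.** Let $d\le4k-5$. If consistency fails, Lemma 3.3 and (3.5) give an admissible sequence that stays at positive distance from $u$. This contradicts Theorem 4.2(c).

Let $d\ge4k-4$, fix $c\in\mathcal C$, and write $\tau=\tau_c$. Since $h'(\tau(s))\tau'(s)=h'(s)$, reflection changes the integrand of $I$ by $\kappa G(u)$, where

$$G(s)=(\tau'(s)^2-1)\,|h'(\tau(s))|^\theta$$

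is continuous on $T_c$. By (A3), $|\tau'|\ne1$ a.e. Also $\tau'(s)\tau'(\tau(s))=1$. Hence $G(s_1)<0$ for some $s_1\in T_c$.

Fix a ball $B$ with $\bar B\subset D$. Choose a slightly smaller concentric ball $B'$ and $\varepsilon>0$ so that

$$G(s_1)\int_{B'}\kappa+\max|G|\int_{B\setminus B'}\kappa\le-4\varepsilon,$$

where the maximum is over the interval between $c$ and $s_1$. If $(k,d)=(2,4)$, choose $\nu\in(0,1]$ with $2C_0\nu^2\operatorname{Area}(\partial B)\le\varepsilon$. Otherwise put $\nu=1$.

Take $u_0\in C_0^\infty(D)$ such that:

- $u_0=s_1$ on $B'$;
- in $B$, $u_0$ lies between $c$ and $s_1$ and differs from $c$;
- on $\partial B$, $u_0=c$ and $|\nabla u_0|=3\nu/2$.

Let $\Omega_0$ be the event that $u$ lies in a small neighborhood of $u_0$ in $C(\bar D)$, or in $C^1(\bar D)$ if $(k,d)=(2,4)$. It has positive probability because $u_0$ is in the Cameron-Martin space.

On $\Omega_0$, let $U$ be the component of $\{u\ne c\}$ containing $B'$. Its boundary lies in a thin shell around $\partial B$, and $u(\bar U)\subset T_c$. Define $\phi=\tau(u)$ on $U$ and $\phi=u$ elsewhere. Then $\phi\in\mathcal L(u)$, and $I(\phi)\le-3\varepsilon$ if the neighborhood is small enough. If $(k,d)=(2,4)$, then $\partial U$ is $C^1$-close to $\partial B$, so Theorem 4.5(c) applies with $K\le\varepsilon$.

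Suppose that $\hat\phi_\sigma$ is consistent along some sequence. Apply Lemma 3.3 to $\Omega_0$, adding this convergence to the list of statements. Since $\hat\phi_\sigma$ minimizes $F_\ell$, Theorem 4.5 gives

$$0=I(u)\le\liminf F_\ell(\hat\phi_\sigma)\le I(\phi)+2\varepsilon\le-\varepsilon,$$

a contradiction. ∎

We now identify what the MAP estimator converges to. By (2.3), $\mathcal L(u)$ is compact in $C(\bar D)$. By Fatou's lemma, $I$ is lower semicontinuous on it. The set $\mathcal M(u)$ of minimizers of $I$ over $\mathcal L(u)$ is therefore a.s. nonempty.

**Theorem 5.3.** Let $d\ge4k-4$ and $(k,d)\ne(2,4)$.

(a) If $d\le4k-2$, the $L^2$ distance from $\hat\phi_\sigma$ to $\mathcal M(u)$ tends to zero in probability.

(b) Suppose that $h$ has exactly one critical point $c$, so that $\tau_c$ is defined on all of $\mathbf R$. Suppose also that $|h'(s)|>|h'(\tau_c(s))|$ for every $s$ on the same side of $c$ as $0$. Let $u^\flat(x)$ be the preimage of $h(u(x))$ in the closed half-line on that side. Then $\|\hat\phi_\sigma-u^\flat\|_2\to0$ in probability. This includes the case $d=4k-1$.

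**Proof.** If either assertion fails, Lemma 3.3 gives an outcome and a sequence along which the distance in question stays bounded below. By Theorem 4.2, we may assume that $\hat\phi_\sigma\to\phi$ in $L^2$, with $h(\phi)=h(u)$. By Theorem 4.5,

$$I(\phi)\le\liminf F_\ell(\hat\phi_\sigma)\le\min_{\mathcal L(u)}I .$$

In case (a), $\phi\in\mathcal L(u)$ by Theorem 4.2(b), so $\phi\in\mathcal M(u)$. In case (b), $u^\flat$ is a lift. Since $W$ decreases strictly in $|a|$, it is also the unique pointwise minimizer of the integrand of $I$, so $\phi=u^\flat$ a.e. Both conclusions contradict the choice of the sequence. ∎

**Remark.** For the sensor in (1.4), $c=1/\sqrt3$ and $\tau_c(s)=\frac43(h(s)+1)-s$. Hence $\tau_c'<-1$ for $s<c$, and (1.4) follows from part (b).

For a general sensor with one critical point, part (a) gives a separate rule for each component $U$ of $\{x\in\bar D:u\ne c\}$ that misses $\partial D$. A minimizer reflects $U$ if $\int_U\kappa G(u)<0$, and leaves it unchanged if this integral is positive.

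We finish with the corrected functional (2.4). Since $\kappa|a|^\theta/\theta=\frac12\langle\log(1+a^2/t)\rangle$, the correction is a local version of the log-determinant discussed in [8].

**Theorem 5.4.** The estimator $\hat\phi^c_\sigma$ is consistent for all $d<4k$.

**Proof.** Suppose not. Lemma 3.3 and Theorem 4.2 give an admissible sequence $\hat\phi_\sigma^c\to\phi\ne u$ with $h(\phi)=h(u)$. For $d\le4k-5$ this contradicts Theorem 4.2(c).

For $d\ge4k-4$, compare with the sequences that Theorem 4.5 provides for the lift $u$. For this lift $K=0$ in every case. The correction term is continuous on $L^2$, so

$$\int_D\kappa\Big[W(a,b)+\frac2\theta|a|^\theta\Big]\le\int_D\kappa\,\frac2\theta|b|^\theta .$$

As a function of $|a|$, the bracket has derivative $(2-\theta)|a|^{\theta-3}(a^2-b^2)$. Its unique minimum is at $|a|=|b|$, where it equals $\frac2\theta|b|^\theta$. Hence $|h'(\phi)|=|h'(u)|$ a.e. Then (A3) and Lemma 2.2(a) give $\phi=u$, a contradiction. ∎

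## Appendix

**Proof of Lemma 3.2.** We condition on $u$, which is independent of $\tilde n$. For a class $\mathcal G\subset V$, let $\mathcal E(\varepsilon)$ be the logarithm of its $L^2$ covering number at radius $\varepsilon$. We adjoin $0$ to every class. Dudley's inequality [7] gives

$$E\sup_{f\in\mathcal G}|\zeta(f)|\le C\ell^{d/2}\int_0^{\operatorname{diam}\mathcal G}\mathcal E(\varepsilon)^{1/2}\,d\varepsilon .\tag{A.1}$$

It applies to our version of $\zeta$, since that version is continuous on the separable space $V$.

(a) This is the usual entropy argument for penalized least squares, as in [13]. The unit ball of $W^{m,2}(D)$ has $\mathcal E(\varepsilon)\le C\varepsilon^{-\theta}$ [4]. If $N(\phi)\le R$, then $\|\phi\|_{m,2}\le CR\ell^{-d/2}$. Since $h$ is Lipschitz, the class $\{q(\phi):N(\phi)\le R\}$ satisfies

$$\mathcal E(\varepsilon)\le C\Big(\frac{R\ell^{-d/2}}{\varepsilon\ell^H}\Big)^\theta=C\ell^{-d}(R/\varepsilon)^\theta .$$

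Its diameter is at most $2R$ and $\theta<2$, so the right side of (A.1) is at most $CR$. Summing over $R=2^j$, $j\ge0$, gives $EZ_\ell\le C\sum_j2^{-j/2}$.

(b) Fix a union $B$ of at most $\ell^{1/2-d}$ cubes that meet $D$. Extend each $\phi$ with $N(\phi)\le R$ to $\mathbf R^d$, with $W^{m,2}$ norm at most $CR\ell^{-d/2}$. Divide each cube of $B$ into $M^d$ equal subcubes. Project $\phi$, in $L^2(B)$, onto the piecewise polynomials of degree less than $m$.

By Poincaré's inequality, the error is at most

$$C(\ell/M)^mR\ell^{-d/2}=CRM^{-m}\ell^H .$$

The projection lies in a ball of radius $CR\ell^{-d/2}$, in a space of dimension at most $CM^d\ell^{1/2-d}$. For $\varepsilon\le4R$, take $M$ of order $(R/\varepsilon)^{1/m}$. The restrictions $\phi|_B$ then have an $\varepsilon\ell^H$-net whose cardinality has logarithm at most

$$C_R\,\ell^{1/2-d}\varepsilon^{-\theta}\log\frac{C_R}{\ell\varepsilon}.\tag{A.2}$$

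If $\phi=\phi'$ off $B$, then $q(\phi)-q(\phi')=\ell^{-H}1_B(h(\phi)-h(\phi'))$. There are at most $\exp(C\ell^{1/2-d}\log(1/\ell))$ choices of $B$. After enlarging $C_R$, (A.2) therefore bounds $\mathcal E(\varepsilon)$ for the whole class of differences. Its diameter is at most $4R$. By (A.1), the expected supremum is at most $C_R\ell^{1/4}(\log(1/\ell))^{1/2}$, which tends to zero. ∎
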